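# Large deviation rates determined by orthant probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the rates $e(Q)=\lim n^{-1}\log P_n(Q)$ of a sequence of distributions on $R^k$ are known for orthants $Q$. When these rates are right continuous in the vertex, the values of $e(A)$ compatible with them are found for every Borel set $A$. They fill a closed interval whose end points are given by finite coverings. Necessary and sufficient conditions are obtained for the orthant rates to force the formula of Sievers (1975), and for the rates at their continuity points to force a full large deviation principle. Neither continuity nor exponential tightness is assumed. Finally, orthants are replaced by translates of a pointed closed convex cone with interior in a separable Banach space. The formula for uniformly continuous, strictly decreasing rates is shown to extend exactly to the finite-dimensional polyhedral cones.

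*Key words and phrases.* Large deviations, orthant probabilities, $\varepsilon$-nets, polyhedral cones.

## 1. Notation and statement of results

For a sequence $\{P_n\}$ of probability measures on $R^k$ and a Borel set $A$, write $\underline e(A)$ and $\bar e(A)$ for the lower and upper limits of $n^{-1}\log P_n(A)$. When they agree, their common value is the *rate* $e(A)$. Call a Borel set *regular* if $\emptyset\ne A\subset cl(A^\circ)$. We put $\sup\emptyset=-\infty$.

Sievers (1975) gave sufficient conditions for computing the rates of regular sets from the rates of orthants. The question studied here is exactly how much the rates of orthants determine.

Let $s_1=(1,\dots,1),s_2,\dots,s_M$ be the $M=2^k$ sign vectors, let $u_1,\dots,u_k$ be the coordinate vectors, and put
$$Q_i(x)=\{y: s_{ij}(y_j-x_j)\ge0,\ j=1,\dots,k\}.$$
For each $i$ fix a closed set $D_i$, possibly empty, such that $Q_i(x)\subset D_i$ whenever $x\in D_i$. The *test sets* are $R^k$ and the orthants $Q_i(x)$ with $x\in D_i$. Sievers treats the *centered case* $D_i=Q_i(0)$. The *complete case* $D_i=R^k$ needs no center.

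Let a number $r(Q)\in[-\infty,0]$ be given for each test set. Let $\mathcal P$ be the class of all sequences with $e(Q)=r(Q)$ for every test set. We always assume $\mathcal P\neq\emptyset$. Put $m_i(x)=r(Q_i(x))$ on $D_i$ and $m_i(x)=0$ elsewhere, so that $m_i(y)\le m_i(x)$ for $y\in Q_i(x)$. Put $m=\min_i m_i$. For any set $A$ define
$$U(A)=\inf\Big\{\max_{l\le p} r(T_l): p\ge0,\ T_1,\dots,T_p\text{ are test sets covering }A\Big\},$$
$$L(A)=\sup\{r(Q): Q\text{ is a test set and }U(Q\setminus A)<r(Q)\}.$$

Three conditions on the rates will be used.

**(A\*)** For all $i$ and $x\in D_i$, $m_i(x+\varepsilon s_i)\to m_i(x)$ as $\varepsilon\downarrow0$.

**(B\*)** There is no nonempty open box on which $m$ is finite and does not depend on one of the coordinates.

**(C\*)** For all real $a<b\le0$, the set $\{m\le a\}$ is covered by finitely many test sets of rate less than $b$. Equivalently, $U(\{m\le a\})\le a$ for all $a<0$.

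By monotonicity, the right continuity in (A\*) is the same as lower semicontinuity of each $m_i$ on $R^k$.

**Theorem 1.1.** *For every Borel set $A$ and every member of $\mathcal P$,*
$$L(A)\le\underline e(A)\le\bar e(A)\le U(A).\tag{1.1}$$
*If* (A\*) *holds, then for every $t\in[L(A),U(A)]$ some member of $\mathcal P$ has $e(A)=t$.*

The next theorem concerns the formula
$$e(A)=\sup\{m(x):x\in A^\circ\}.\tag{1.2}$$
Let $\mathcal P_0$ consist of the members of $\mathcal P$ with $\underline e(G)\ge\sup_G m$ for all open $G$.

**Theorem 1.2.**

(i) *Formula* (1.2) *holds for all regular $A$ and all members of $\mathcal P$ if and only if* (A\*), (B\*) *and* (C\*) *hold.*

(ii) *Suppose $\mathcal P_0\ne\emptyset$. Then* (1.2) *holds for all regular $A$ and all members of $\mathcal P_0$ if and only if* (A\*) *and* (C\*) *hold.*

(iii) *Assume* (A\*). *Then* (i) *and* (ii) *remain true when $A$ is restricted to be bounded and* (C\*) *is required only of the bounded subsets of $\{m\le a\}$.*

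To compare this with Sievers' results, take the centered case. His conditions are as follows.

- (A) Each $m_i$ is continuous on $Q_i(0)$.
- (B) For $x\in Q_i(0)$ and $\varepsilon>0$, the cube $\{y\in Q_i(x):\|y-x\|_\infty\le\varepsilon\}$ has rate $m_i(x)$.
- (C) The functions obtained from $m_i$ by sending some coordinates to infinity within $Q_i(0)$ are continuous in the remaining ones.

His conclusion is $e(A)=\max_i\sup\{m_i(x):x\in A^\circ\cap Q_i(0)\}$. Either this or (1.2), applied to $A=Q_i(x)$, implies (A\*). Since $m=m_i$ on $Q_i(0)^\circ$, under (A\*) the two formulas agree, and (B) is equivalent to membership of $\mathcal P_0$.

A *step function* on $Q_i(0)$ will mean a finite linear combination of indicators of orthants $Q_i(x)$ with $x\in Q_i(0)$.

**Lemma 1.1.** *Consider the centered case.*

(a) *Conditions* (A\*) *and* (C\*) *hold together if and only if each $\exp m_i$ is a uniform limit of step functions on $Q_i(0)$.*

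(b) *If* (A) *holds, then* (C\*) *holds for bounded subsets, and* (C\*) *is equivalent to* (C).

Thus Theorem 1.2 contains Sievers' Theorems 1.1 and 1.2. It allows jumps: the functions in (a) form a multiparameter Skorokhod space of the kind used by Bickel and Wichura (1971). It also gives a converse.

**Corollary 1.1.** *Assume* (A) *in the centered case. Then* (1.2) *holds for all regular sets and all members of $\mathcal P$ if and only if* (B\*) *and* (C) *hold. If some member satisfies* (B) *and* (C) *fails, then some member satisfies* (B) *and violates* (1.2) *on a regular set.*

Necessity refers throughout to the class of sequences with the given rates. An individual sequence can satisfy (1.2) without (C), as Sievers showed by example. The corollary says that, given (A) and (B), no weaker condition on the $m_i$ can replace (C).

The closest later results known to us concern the *large deviation principle*. This is the assertion that $\underline e(G)\ge-\inf_GI$ for open $G$ and $\bar e(F)\le-\inf_FI$ for closed $F$, where the rate function $I$ is lower semicontinuous. Its level sets are not required here to be compact. The standard criteria use a base of the topology or moment generating functions; see Dembo and Zeitouni (1998), Theorems 4.1.11 and 2.3.6.

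Akian, Gaubert and Kolokoltsov (2005) characterize uniqueness in max-plus linear equations by minimal coverings, under compactness and continuity conditions, and deduce the principle for exponentially tight sequences. Zapata (2023) gives a sufficient condition for an arbitrary family of continuous test functions, again under exponential tightness. Borovkov (2026) dispenses with tightness and obtains the local principle from truncated moment generating functions. Kupper and Zapata (2023) prove bounds for upward closed sets in preordered spaces. In extreme value theory, de Valk (2016) and Nolde and Wadsworth (2022) relate orthant rates to a homogeneous rate function.

The inequalities (1.1) are the union bound and the subtraction argument of Sievers' Lemma 1.1. The new point is that they are attained, for every Borel set and without tightness. This is what yields the converse statements. Section 3 treats rates that need not be right continuous, and takes up Sievers' suggestion of an extension to other spaces.

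## 2. Proofs

Clearly $U$ and $L$ are increasing, $U(A\cup B)=\max\{U(A),U(B)\}$, and $U(\{x\})=m(x)$. The definitions of $\mathcal P$, $U$ and $L$ make sense in any measurable space $E$, for any family of measurable test sets that includes $E$. Lemmas 2.1 and 2.2 hold in this generality.

**Lemma 2.1.** *The inequalities* (1.1) *hold, and $U(Q)=r(Q)$ for every test set $Q$.*

**Proof.** The union bound gives $\bar e(A)\le U(A)$. If $U(Q\setminus A)<r(Q)$, it follows that $P_n(Q\setminus A)=o(P_n(Q))$, so $\underline e(A)\ge r(Q)$. Finally $r(Q)=e(Q)\le U(Q)\le r(Q)$. ∎

**Lemma 2.2.** *Assume the following.*

(i) *There is a countable family $\mathcal Q_0$ of test sets, including $E$, such that $r(Q)=\sup\{r(T):T\in\mathcal Q_0,\ T\subset Q\}$ for every test set $Q$.*

(ii) *There are numbers $\rho_n(Q)\to r(Q)$ with this property: whenever $B\subset E$, $-\infty<t\le U(B)$ and $n\ge1$, some finitely supported measure $\mu$ on $B$ has total mass $\exp(nt)$ and satisfies $\mu(Q)\le\exp(n\rho_n(Q))$ for all test sets $Q$.*

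*Then for every measurable $A$ and every $t\in[L(A),U(A)]$, some member of $\mathcal P$ has $e(A)=t$.*

**Proof.** List the members of $\mathcal Q_0$ of finite rate as $T_1=E,T_2,\dots$, allowing repetitions. Put $B_l=T_l\setminus A$ if $r(T_l)>L(A)$, and $B_l=T_l$ otherwise. Then $U(B_l)\ge r(T_l)$, by the definition of $L$ in the first case and by Lemma 2.1 in the second.

Let $\mu_{nl}$ be the measure given by (ii) for $B_l$ and $r(T_l)$. Let $\mu_{n0}$ be the one given for $A$ and $t$, or zero if $t=-\infty$. Define
$$P_n=Z_n^{-1}\sum_{l=0}^n\mu_{nl},$$
where the normalizing constant satisfies $1\le Z_n\le n+1$.

For every test set, $P_n(Q)\le(n+1)\exp(n\rho_n(Q))$. For $n\ge l$ we have $P_n(T_l)\ge\exp(nr(T_l))/(n+1)$. With (i), these bounds show that $\{P_n\}\in\mathcal P$.

If $l\ge1$ and $\mu_{nl}(A)>0$, then $r(T_l)\le L(A)\le t$. Hence
$$\exp(nt)/(n+1)\le P_n(A)\le(n+1)\exp(nt).\qquad∎$$

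The difficulty in (ii) is that uncountably many orthants must be controlled at once. We use the $\varepsilon$-net theorem of Haussler and Welzl (1987) in the following form; see also Matoušek (2002), Chapter 10.

*For $d<\infty$ and $\delta>0$ there is $N=N(d,\delta)$ such that, for any class of sets of Vapnik–Chervonenkis dimension at most $d$ and any finitely supported probability measure $\lambda$, some set of at most $N$ points meets every member of the class of $\lambda$-measure at least $\delta$.*

Combining such nets with the minimax theorem is a known device in discrete geometry; compare Alon and Kleitman (1992).

**Lemma 2.3.** *Let $V_1,\dots,V_M\subset R^k$ be compact, and let $\mathcal F=\{Q_i(x):x\in V_i,\ i\le M\}$. Suppose that no finite subfamily of $\mathcal F$ covers $B$. Then for every $\delta>0$ there is a finitely supported probability measure $\nu$ on $B$ with $\nu(Q)\le\delta$ for all $Q\in\mathcal F$.*

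**Proof.** The set $B$ is nonempty, so we may assume $\mathcal F\neq\emptyset$. Regard $\mathcal F$ as the disjoint union of the $V_i$. It is then compact, and the sets $S_b=\{Q\in\mathcal F:b\in Q\}$ are closed.

Which of $p$ given orthants contain $b$ is decided by comparing each coordinate of $b$ with $p$ numbers. The sets $S_b$ therefore have at most $(2p+1)^k$ traces on any $p$ members of $\mathcal F$. So they form a class of finite Vapnik–Chervonenkis dimension $d$. Let $N=N(d,\delta)$.

Suppose that no $\nu$ exists, and let $B_0\subset B$ be finite and nonempty. Every probability measure on $B_0$ gives mass greater than $\delta$ to some $Q\in\mathcal F$. There are only finitely many sets $Q\cap B_0$, so the minimax theorem for matrix games gives a finitely supported probability measure $\lambda$ on $\mathcal F$ with $\lambda(S_b)\ge\delta$ for all $b\in B_0$. By the $\varepsilon$-net theorem, $N$ members of $\mathcal F$ cover $B_0$.

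Thus the closed sets
$$\{(T_1,\dots,T_N)\in\mathcal F^N:b\in T_1\cup\dots\cup T_N\},\qquad b\in B,$$
have the finite intersection property. By compactness they have a common point. This is a finite cover of $B$, a contradiction. ∎

**Proof of Theorem 1.1.** By Lemma 2.1, it remains to verify the hypotheses of Lemma 2.2 under (A\*). For (i), take $R^k$ and the test orthants with rational vertices.

For (ii), put $\rho_n(Q_i(x))=\max\{m_i(x)+1/n,-n\}$ when $|x|\le n$, and $\rho_n(Q)=0$ for all other test sets. Given $B$, $t$ and $n$, the sets
$$V_i=\{x\in D_i:|x|\le n,\ m_i(x)\le t-1/n\}$$
are compact by (A\*). Since $U(B)\ge t$, finitely many of the corresponding orthants cannot cover $B$. Take $\nu$ from Lemma 2.3 with $\delta=\exp(-n^2)$, and put $\mu=\exp(nt)\nu$.

Note that $t\le0$. If $x\in V_i$, then $\mu(Q_i(x))\le\exp(-n^2)$. For every other test set, $\rho_n(Q)\ge t$. This proves (ii). ∎

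**Lemma 2.4.** *If* (A\*) *and* (B\*) *hold, then $L(G)\ge\sup_Gm$ for every open $G$. In particular $\mathcal P_0=\mathcal P$.*

**Proof.** Let $a<\sup_G m$ be real. The set $H=G\cap\{m>a\}$ is open and nonempty.

We first shrink $H$ so that $m=m_i$ on $H$ for a single $i$. Start with any $i$. If $m_l(x)<m_i(x)$ for some $l$ and some $x\in H$, replace $H$ by the nonempty open set
$$H\cap\{m_i>m_l(x)\}\cap Q_l(x)^\circ,$$
on which $m_l<m_i$, and replace $i$ by $l$. No index can recur, so the process stops. After reflection we may take $i=1$. Since $m=0$ on the open set $H\setminus D_1$, (B\*) gives $H\subset D_1$.

Choose $\varepsilon>0$ and a nonempty open set $W_0$ with $W_0+[0,\varepsilon]^k\subset H$. Suppose a nonempty open $W_{j-1}\subset W_0$ has been defined. Apply (B\*) to a box in $W_{j-1}$ with sides shorter than $\varepsilon$. By monotonicity this gives $x\in W_{j-1}$ with $m_1(x+\varepsilon u_j)<m_1(x)$. The set
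$$W_j=W_{j-1}\cap\{m_1>m_1(x+\varepsilon u_j)\}\cap Q_1(x)^\circ$$
is open and nonempty. For $y\in W_j$ we have $m_1(y+\varepsilon u_j)\le m_1(x+\varepsilon u_j)<m_1(y)$.

Now take $y\in W_k$. The set $Q_1(y)\setminus G$ is covered by the $k$ orthants $Q_1(y+\varepsilon u_j)$, each of rate less than $m_1(y)$. Hence $L(G)\ge m_1(y)>a$. ∎

**Proof of Theorem 1.2.** *Sufficiency.* Let $A$ be regular. By lower semicontinuity, $\sup_Am=\sup_{A^\circ}m$. Condition (C\*) then gives
$$\bar e(A)\le U(A)\le\sup_{A^\circ}m,$$
and only its bounded form is used if $A$ is bounded. The matching lower bound holds on $\mathcal P_0$ by definition. Under (B\*), Lemma 2.4 gives $\mathcal P_0=\mathcal P$.

*Necessity of* (A\*) *and* (C\*). If (1.2) holds throughout $\mathcal P$, even for bounded sets only, then $\mathcal P_0=\mathcal P$. So it suffices to work in the setting of (ii). For $A=Q_i(x)$ with $x\in D_i$, formula (1.2) gives
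$$m_i(x)=\sup_{Q_i(x)^\circ}m\le\lim_{\varepsilon\downarrow0}m_i(x+\varepsilon s_i)\le m_i(x).$$
This is (A\*).

For $a<0$, the set $F=\{m\le a\}$ is then closed and is a union of orthants, so it is empty or regular. By Theorem 1.1, some member of $\mathcal P$ has $e(F)=U(F)$. Its termwise average with a member of $\mathcal P_0$ lies in $\mathcal P_0$ and still has $e(F)=U(F)$. Now (1.2) gives $U(F)\le a$. For (iii), apply the same argument to the intersection of $F$ with an open ball, which is also empty or regular.

*Necessity of* (B\*). We may now use (A\*) and the bounded form of (C\*). Suppose that $m$ is finite and independent of $x_j$ on an open box $H$. Let $G$ be a nonempty bounded open box with $cl(G)\subset H$. We claim that $L(G)=-\infty$.

Otherwise $U(Q\setminus G)<a<r(Q)$ for some test set $Q$ and some real $a$. Then $m\le a$ on $Q\setminus G$. From any point of $Q\cap G$ one can move parallel to the $j$th axis, within $Q\cap H$, to a point outside $G$. Hence $m\le a$ on $Q\cap G$ as well, and (C\*) gives $U(Q\cap G)\le a$. Thus $r(Q)=U(Q)\le a$, a contradiction.

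By Theorem 1.1, some member of $\mathcal P$ therefore has $e(G)=-\infty<\sup_Gm$, and (1.2) fails. ∎

**Proof of Lemma 1.1.** Since $\{m\le a\}=\bigcup_i\{m_i\le a\}$, we treat one index at a time and take $i=1$.

(a) A step function is constant on the cells of a finite partition of $Q_1(0)$ into products of intervals $[\alpha,\beta)$, with $\beta\le\infty$. Uniform limits of step functions are therefore right continuous. Suppose a step function is within $\eta$ of $\exp m_1$. The lower corner $z$ of any cell meeting $\{m_1\le a\}$ satisfies $\exp m_1(z)\le\exp a+2\eta$, and the corresponding orthants $Q_1(z)$ cover $\{m_1\le a\}$. This gives (C\*).

Conversely, assume (C\*) and let $a<b\le0$. No test orthant with $i\ne1$ meets $Q_1(0)^\circ$. So $\{m_1\le a\}\cap Q_1(0)^\circ$ lies in a finite union $C$ of test orthants $Q_1(z)$ of rate less than $b$. As $C$ is closed and $m_1$ is monotone,
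$$\{m_1\le a\}\subset C\subset\{m_1<b\}.$$
Let $C_p$ be such a set for $a=\log(p/N)$ and $b=\log((p+1)/N)$. Then $1-N^{-1}\sum_{p=1}^{N-1}1_{C_p}$ is within $1/N$ of $\exp m_1$. It is a step function by inclusion and exclusion.

(b) Under (A), $\exp m_1$ is uniformly continuous on bounded subsets of $Q_1(0)$. The argument with lower corners gives the bounded form of (C\*).

Up to relabeling of coordinates, the functions in (C) are $g(y)=\lim_{T\to\infty}m_1(y,T,\dots,T)$ for $y\in[0,\infty)^q$. We allow $q=0$, in which case $g$ is a constant. If $x\to(y,\infty,\dots,\infty)$ and $T$ is fixed, then eventually
$$g(x_1,\dots,x_q)\le m_1(x)\le m_1(x_1,\dots,x_q,T,\dots,T).$$
So (A) and (C) imply $m_1(x)\to g(y)$. Then $\exp m_1$ extends continuously to the compact space $[0,\infty]^k$, and hence is a uniform limit of step functions.

Conversely, uniform approximation by step functions makes the convergence of $\exp m_1(y,T,\dots,T)$ to $\exp g(y)$ uniform in $y$. Hence $g$ is continuous. ∎

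Corollary 1.1 follows from Theorem 1.2 and Lemma 1.1(b).

**Example.** Condition (A\*) cannot be deleted from the second assertion of Theorem 1.1. Let $k=2$ and $D_1=Q_1(0)$, and let the other $D_i$ be empty. Take the rates of the uniform distributions on the segments $\{x\in D_1:x_1+x_2=1+1/n\}$. On $D_1$ we have $m_1(x)=0$ if $x_1+x_2\le1$, and $m_1(x)=-\infty$ otherwise.

Let $A=\{x_1+x_2>1\}$. Every test set of finite rate contains a point outside $A$ at which $m=0$, so $L(A)=-\infty$. However, for any member of $\mathcal P$, some $x\in D_1$ with $x_1+x_2=1$ is an atom of no $P_n$. Then $P_n(A)\ge P_n(Q_1(x))$, so $e(A)=0$.

## 3. Results for discontinuous rates and other spaces

**Theorem 3.1.** *Let the test sets be any family of measurable subsets of a measurable space $E$ that includes $E$, and suppose $\mathcal P\ne\emptyset$. Suppose that a countable subfamily $\mathcal Q_0$ satisfies*
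$$r(Q)=\sup\{r(T):T\in\mathcal Q_0,\ T\subset Q\}=\inf\{r(T):T\in\mathcal Q_0,\ T\supset Q\}$$
*for every test set $Q$. Then for every measurable $A$,* (1.1) *holds and every $t\in[L(A),U(A)]$ equals $e(A)$ for some member of $\mathcal P$.*

**Proof.** Only (ii) of Lemma 2.2 needs checking. Adjoin $E$ to $\mathcal Q_0$, write $\mathcal Q_0=\{T_1=E,T_2,\dots\}$, and put $\rho_n(Q)=\min\{r(T_l):l\le n,\ T_l\supset Q\}$. If $U(B)\ge t>-\infty$, some $b\in B$ lies in no $T_l$ with $l\le n$ and $r(T_l)<t$. Take $\mu=\exp(nt)\delta_b$. If $b\in Q$, then $\rho_n(Q)\ge t$, as required. ∎

Rates of bounded variables, such as binomial proportions, often fail (A\*). As with distribution functions, it is then natural to use the rates only at their continuity points.

Fix a nonempty set $S\subset\{1,\dots,M\}$. Suppose that, for some sequence and each $i\in S$, the limit $e(Q_i(x))$ exists for a dense set of $x\in R^k$. Put
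$$m_i^+(x)=\lim_{\varepsilon\downarrow0}\bar e(Q_i(x-\varepsilon s_i)).$$
This function is monotone and upper semicontinuous. By monotonicity, its set $C_i$ of continuity points omits only countably many points of each line parallel to $s_i$, and $e(Q_i(x))=m_i^+(x)$ for $x\in C_i$.

For the next theorem the test sets are $R^k$ and the $Q_i(x)$ with $i\in S$ and $x\in C_i$, and $\mathcal P$ is the class of sequences with these rates. Theorem 3.1 applies, with vertices taken from countable dense subsets of the $C_i$.

Let $X=[-\infty,\infty]^k$. For $z\in X$, let $\hat m(z)$ be the infimum of $r(Q)$ over the test sets $Q$ that contain $W\cap R^k$ for some neighborhood $W$ of $z$. Then $\hat m$ is upper semicontinuous on $X$, and $\hat m=\min_{i\in S}m_i^+$ on $R^k$. Call $x\in R^k$ a *corner* if, for some $i\in S$, we have $m_i^+(y)<m_i^+(x)$ for all $y\in Q_i(x)\setminus\{x\}$.

**Theorem 3.2.** *In this setting, all members of $\mathcal P$ satisfy the large deviation principle with one and the same rate function if and only if*

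(i) *for every open $G\subset R^k$, $\sup_G\hat m$ equals the supremum of $\hat m$ over the corners in $G$, and*

(ii) *$\hat m(x)\to\hat m(z)$ whenever $x\in R^k$ tends to a point $z\in X\setminus R^k$.*

*The rate function is then $-\hat m$.*

Condition (i) is the counterpart of the exposed point condition of Zapata (2023) and of the minimal coverings of Akian, Gaubert and Kolokoltsov (2005). Condition (ii) takes the place of their tightness assumption.

**Proof.** Bars over sets will denote closure in $X$. We first show that, for $A\neq\emptyset$,
$$U(A)=\max\{\hat m(z):z\in\bar A\}.\tag{3.1}$$
The inequality $\le$ follows from compactness. For the reverse, a point $z\in\bar A$ lies in the closure of some member $Q$ of any finite cover of $A$, and we need $\hat m(z)\le r(Q)$. This is clear if $Q=R^k$. If $Q=Q_i(x)$, use the test sets $Q_i(x-\varepsilon s_i)$ and the continuity of $m_i^+$ at $x$.

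Apply (3.1) to test orthants $Q_i(y-\varepsilon s_i)$ and let $\varepsilon\downarrow0$. Compactness and upper semicontinuity give
$$m_i^+(y)=\max\{\hat m(z):z\in\overline{Q_i(y)}\},\qquad i\in S,\ y\in R^k.\tag{3.2}$$

Next we show that, for bounded open $G$,
$$L(G)=\sup\{\hat m(x):x\in G\text{ is a corner}\}.\tag{3.3}$$
Let $x\in G$ be a corner, say with $i=1$, and choose $\varepsilon$ with $x+[-\varepsilon,\varepsilon]^k\subset G$. Take a small $\delta\in(0,\varepsilon)$ such that $x'=x-\delta s_1$ and all the points $x'+\varepsilon u_j$ lie in $C_1$. By upper semicontinuity we can also arrange that $m_1^+(x'+\varepsilon u_j)<m_1^+(x)$ for all $j$. The orthants $Q_1(x'+\varepsilon u_j)$ cover $Q_1(x')\setminus G$. Hence $L(G)\ge m_1^+(x')\ge\hat m(x)$.

Conversely, let $U(Q\setminus G)<r(Q)=c$. If $Q=R^k$, then $U(G)=0$, and $Q$ may be replaced by any test orthant containing $G$. So assume, after reflection, that $Q=Q_1(x)$. By (3.1) the compact set $Z=\{z\in\bar Q:\hat m(z)\ge c\}$ is nonempty and misses $\overline{Q\setminus G}$. Since $G$ is bounded, $Z\subset G$.

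Let $y$ maximize the sum of the coordinates on $Z$. If $y'\in Q_1(y)\setminus\{y\}$, then $\overline{Q_1(y')}$ lies in $\bar Q$ and misses $Z$. So (3.2) gives $m_1^+(y')<c\le m_1^+(y)$. Thus $y$ is a corner in $G$ with $\hat m(y)\ge c$, and (3.3) follows.

By Theorem 3.1, all members of $\mathcal P$ satisfy the principle with rate function $I$ exactly when
$$U(F)\le-\inf_FI\ \text{ for closed }F,\qquad L(G)\ge-\inf_GI\ \text{ for bounded open }G.$$
Take $F=\{x\}$, and let $G$ shrink to $x$. Since $L\le U$, (3.1) shows that these inequalities force $I=-\hat m$.

For this $I$, the inequalities for $G$ are equivalent to (i), by (3.3). Those for $F$ follow from (ii), by (3.1). If (ii) fails, upper semicontinuity gives a sequence $x_l\to z\notin R^k$ with $\sup_l\hat m(x_l)<\hat m(z)$. The set $F=\{x_l:l\ge1\}$ is closed in $R^k$ and violates its inequality. ∎

We turn to other orderings. Let $E\ne\{0\}$ be a separable Banach space, and let $K\subset E$ be a closed convex cone with nonempty interior and $K\cap(-K)=\{0\}$. Call a sequence of Borel probability measures on $K$ *admissible* if

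- $m(x)=e(x+K)$ exists for all $x\in E$,
- $\exp m$ is uniformly continuous, and
- $m(x+v)<m(x)$ for all $x,v\in K$ with $v\ne0$.

For $K=Q_1(0)$, these assumptions give Sievers' conditions (A), (B) and (C) on that orthant.

**Theorem 3.3.** *Formula* (1.2) *holds for every admissible sequence and every regular $A\subset K$ if and only if $E$ is finite-dimensional and $K$ is polyhedral.*

**Proof.** Fix $u\in K$ such that the closed unit ball about $u$ lies in $K$. Let
$$\Phi=\{f\in E^*:f\ge0\text{ on }K,\ f(u)=1\}.$$
Its members have norm at most 1, and $\Phi$ is compact and metrizable in the weak-star topology. By the Hahn–Banach theorem, $K=\{x:f(x)\ge0\text{ for all }f\in\Phi\}$, and every boundary point of $K$ lies in one of the sets $Z(f)=\{v\in K:f(v)=0\}$, $f\in\Phi$.

*Sufficiency.* This is Sievers' argument. Let $K=\{f_1\ge0,\dots,f_p\ge0\}$ with $f_l\in\Phi$. By Dickson's lemma, any set of nonnegative integer vectors has finitely many minimal elements. Apply this to the vectors $(\lfloor f_l(x)/\varepsilon\rfloor)_{l\le p}$ for $x\in A$. It follows that $A$ is covered by finitely many sets $x-\varepsilon u+K$ with $x\in A$. Uniform continuity gives $\bar e(A)\le\sup_Am=\sup_{A^\circ}m$.

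Let $w_1,\dots,w_q$ be nonzero generators of $K$. For $x\in A^\circ$ and small $\varepsilon$, the set $(x+K)\setminus A$ is covered by the sets $x+\varepsilon w_l+K$, whose rates are less than $m(x)$. Hence $\underline e(A)\ge m(x)$.

*Necessity.* Suppose first that every $f\in\Phi$ has a neighborhood in $\Phi$ whose members $f'$ satisfy $Z(f')\subset Z(f)$. By compactness, the boundary of $K$ is then covered by finitely many sets $Z(g_1),\dots,Z(g_p)$. If $x\notin K$, the open segment from $u$ to $x$ meets that boundary, so $g_l(x)<0$ for some $l$. Thus $K=\bigcap_l\{g_l\ge0\}$. Also $\bigcap_l\ker g_l=K\cap(-K)=\{0\}$, so $E$ is finite-dimensional.

If $K$ is not a finite-dimensional polyhedral cone, there are therefore $f_n\to f_0$ in $\Phi$ and $v_n\in K$ with
$$f_n(v_n)=0,\qquad f_0(v_n)=1.$$
We shall hide mass $\exp(-n/2)$ near $v_n$, in the manner of Sievers' planar example.

Let $\lambda_n$ be the law of $v_n+\xi u/n$, where $\xi$ is standard exponential. Then $\lambda_n(y+K)=\exp(-nh_n(y))$, where
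$$h_n(y)=\max\Big\{0,\ \sup_{f\in\Phi}f(y-v_n)\Big\}.$$
The $h_n$ are 1-Lipschitz, vanish at $0$, and satisfy $h_n\ge f_n$. Since $E$ is separable, we may suppose that the pairs $(f_n,v_n)$ were chosen along a subsequence on which $h_n$ converges pointwise. The limit $h$ is 1-Lipschitz, and $h\ge f_0$.

Let $\{\varphi_l\}$ be dense in $\Phi$ and put $g=\sum_{l\ge1}2^{-l}\varphi_l$. Then $g>0$ on $K\setminus\{0\}$. Define
$$I(x)=f_0(x)+\tfrac12\big(1-\exp(-g(x))\big)\quad(x\in K),\qquad J(y)=\inf_{K\cap(y+K)}I\quad(y\in E).$$
The function $I$ is strictly increasing in the order of $K$, so $J=I$ on $K$. If $x\in K\cap(y+K)$, then $x+\|y'-y\|u\in K\cap(y'+K)$, and this shift raises $I$ by at most $\frac32\|y'-y\|$. Hence $J$ is Lipschitz.

Let $\{z_l\}$ be dense in $K$, and put $\mu_n=\sum_l2^{-l}\exp(-nI(z_l))\delta_{z_l}$. Since $K\cap(y+K)$ is convex with nonempty interior, $n^{-1}\log\mu_n(y+K)\to-J(y)$. Normalize $\mu_n+\exp(-n/2)\lambda_n$ to a probability measure $P_n$. As $J(0)=0$, normalization changes no rate, and
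$$m=-\min\{J,\tfrac12+h\}.$$
This function is Lipschitz and nonpositive. On $K$ it equals $-I$, because $I<f_0+\frac12\le h+\frac12$. So $\{P_n\}$ is admissible.

The set $A=\{x\in K:f_0(x)\ge1\}$ is regular, and $\lambda_n(A)=1$. Therefore $\underline e(A)\ge-\frac12$, whereas $\sup_Am\le-1$. ∎

In particular, the extension already fails for the cone of positive semidefinite $2\times2$ matrices.

## 4. Applications

**Example (a). Sievers' bivariate example.** Consider the densities $n^2x_1\exp\{-nx_1(1+x_2)\}$ on the positive quadrant, in the centered case. Here $m_1(x)=-x_1(1+x_2)$, and the other quadrants have rate $-\infty$. For $A=\{x_1x_2\ge1\}$, Sievers found $e(A)=-1$, and obtained $e(A)=-\frac12$ from a modified sequence with the same $m_1$.

Conditions (A\*) and (B\*) hold, so Lemmas 2.1 and 2.4 give $L(A)=-1$. In any finite cover of $A$ by test sets, some member contains infinitely many of the points $(1/l,l)$. That member is $R^2$ or a quadrant $Q_1((0,x_2))$, so $U(A)=0$. By Theorem 1.1, the possible values of $e(A)$ are exactly those in $[-1,0]$.

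**Example (b). Independent components with jumps.** Let $X_{n1},\dots,X_{nk}$ be independent. Suppose that the limits
$$\phi_j^\pm(t)=\lim n^{-1}\log P(\pm X_{nj}\ge t),\qquad t\ge0,$$
exist and are finite, strictly decreasing and right continuous. They may be bounded, and their jumps may be dense.

In the centered case each $\exp m_i$ is a product of bounded, monotone, right continuous functions of one variable. It is therefore a uniform limit of step functions. Condition (B\*) is clear. By Lemma 1.1 and Theorem 1.2, for every regular $A$,
$$e(A)=\sup\Big\{\sum_{j=1}^k\phi_j^{\operatorname{sgn}x_j}(|x_j|):x\in A^\circ,\ x_1\cdots x_k\ne0\Big\}.$$
For finite rates this weakens the continuity assumed in Sievers' Example (a) to right continuity. The conclusion also holds for every dependent sequence with the same orthant rates.

**Example (c). Convex rate functions.** Let $I:R^k\to[0,\infty)$ be convex, with $\min I=0$ and $I(x)\to\infty$ as $|x|\to\infty$. In the complete case put $r(Q)=-\inf_QI$. These are the rates of the densities proportional to $\exp(-nI)$.

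Each $-m_i$ is finite and convex, hence continuous. If $s_i$ has the signs of a subgradient of $I$ at $x$, then $m_i(x)=-I(x)$. Thus $m=-I$.

To check (C\*), let $a<b\le0$ and choose $T$ with $I>-a$ outside $(-T,T)^k$. Each half-space $\{\pm x_j\ge T\}$ is a finite union of orthants of rate at most $a$. Each point of the compact set $\{m\le a\}\cap[-T,T]^k$ is interior to an orthant of rate less than $b$. So (C\*) holds.

By Theorem 1.2, the orthant rates force $e(A)=-\inf_AI$ for all regular $A$ if and only if there is no open box on which $I$ is independent of a coordinate.

This covers $I(x)=\frac12x'\Sigma^{-1}x$ for every positive definite $\Sigma$. For the corresponding normal laws, Sievers' condition (B) forces the center to be $0$ and $\partial I/\partial x_j$ to vanish on $\{x_j=0\}$, so it holds only for diagonal $\Sigma$. The criterion also covers the Euclidean norm, whose only exposed point in the sense of the Gärtner–Ellis theorem is the origin. For $I(x)=\max_j|x_j|$ with $k\ge2$, the orthant rates do not force the formula.
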